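# DIVERGENCE AND CRITICAL BATCH SIZE OF THE STOCHASTIC BARZILAI-BORWEIN METHOD WITH MOMENTUM ON GAUSSIAN LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikolovski and Stojkovska introduced a scale invariant stochastic gradient method with momentum $\gamma\in(0,1)$, Barzilai-Borwein steps and non-increasing learning rates $\mu_k$, and analyzed it under additive noise. We study the unclipped method on isotropic Gaussian least squares in $\mathbb R^n$, where the noise comes from sampling. With exact labels, one sample per iteration and $n>2+1/(1-\gamma^2)$, no vanishing or sufficiently small learning rates make it reach the solution. For $\mu_k=\mu_1/\sqrt k$ the error is almost surely $\exp(\Theta(k^{3/4}))$, however small $\mu_1$ is. With noisy labels, batch size $b$, $n\ge 2b+2$ and non-summable learning rates that are eventually at most one, the method converges almost surely if and only if $\sum\mu_k^{b/2}<\infty$. For $\mu_k=\mu_1/\sqrt k$ this means $b\ge5$. The cause is the momentum term, which gives the step size a power tail of index $b/2$.

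*2020 Mathematics Subject Classification.* 90C15, 90C30, 62L20.

*Key words and phrases.* stochastic gradient method, Barzilai-Borwein method, momentum, lower bound, heavy tails, batch size.

## 1. INTRODUCTION

Suppose that the problem

$$\min_{x\in\mathbb R^n} f(x)\tag{1.1}$$

is to be solved from unbiased estimates $g(x,\xi)$ of $\nabla f(x)$. Nikolovski and Stojkovska [14] combined Polyak's momentum [15] with the Barzilai-Borwein (BB) step size [2]. With $g_k=g(x_k,\xi_k)$, their method, called SGMBB, is

$$d_k=\gamma d_{k-1}+\mu_k\alpha_k g_k,\qquad x_{k+1}=x_k-d_k.\tag{1.2}$$

Here $d_0=0$, $\alpha_1=1/\|g_1\|$, $\gamma\in(0,1)$, the learning rates $\mu_k>0$ are non-increasing, and for $k\ge2$

$$\alpha_k=\frac{s_k^Ts_k}{s_k^Ty_k},\qquad s_k=x_k-x_{k-1},\qquad y_k=g(x_k,\xi_{k-1})-g(x_{k-1},\xi_{k-1}).\tag{1.3}$$

Theorem 1 of [14] concerns smooth strongly convex $f$, sub-Gaussian noise and $\mu_k=\mu_1/\sqrt k$ with small $\mu_1$. It states that, with high probability,

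$$\frac1N\sum_{k=1}^N\|\nabla f(x_k)\|^2=O\Big(\frac{\ln^2N}{\sqrt N}\Big).\tag{1.4}$$

The theorem also assumes *additive* noise, $g(x,\xi)=\nabla f(x)+\xi$, which cancels in $y_k$. Noise that comes from sampling data does not cancel, so it is natural to ask how far the result extends.

We answer this for least squares with standard Gaussian data. There $f$ is a quadratic with condition number one, and we place its minimizer at $0$.

- **One sample, exact labels (Theorem 1).** Let $n>2+1/(1-\gamma^2)$, and let $\lim\mu_k$ be zero or small enough. Almost surely, up to a bounded term, $\ln(\|x_N\|+\|x_{N+1}\|)$ lies between two positive multiples of $\sum_{k\le N}\sqrt{\mu_k}$. Thus no such schedule solves the problem.
- **Batches of size $b$, noisy labels (Theorem 2).** Let $n\ge2b+2$, $\sum\mu_k=\infty$, and $\mu_k\le1$ eventually. If $\sum\mu_k^{b/2}<\infty$, the iterates converge to the solution almost surely. Otherwise they are almost surely unbounded.

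These failures belong to the particular combination (1.2)-(1.3). For $\mu_k=\mu_1/\sqrt k$ and $n\ge5$ they disappear if the momentum is removed or the other BB formula is used.

Section 2 reviews earlier work, and Section 3 describes the model. The two theorems are proved in Section 4. Section 5 treats the variants just mentioned and shows that (1.4) can fail when additivity is the only hypothesis dropped. Section 6 concludes.

## 2. THE BARZILAI-BORWEIN STEP AND ITS SAFEGUARDS

Barzilai and Borwein [2] proposed the *long* step $s_k^Ts_k/s_k^Ty_k$ and the *short* step $s_k^Ty_k/y_k^Ty_k$. With exact gradients and no momentum, their method converges on every strictly convex quadratic [16]. It can cycle on a non-quadratic strongly convex function [5]. For a related secant rule, Malitsky and Mishchenko [12] show that constant damping does not prevent divergence on a non-quadratic convex function.

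Stochastic versions are usually stabilized. Tan et al. [18] update the step once per epoch. Castera et al. [6] use same-sample differences, which they average, and then clip the step. Aujol, Bigot and Castera [1] use the differences in (1.3) without momentum and limit the growth of the step; their analysis covers finite-sum least squares. Jin et al. [11] observe spikes in stochastic BB steps and design a rule that suppresses them. The experiments in [14] also clip $\alpha_k$. Fixed clipping bounds are not scale invariant and are not part of Algorithm 1 of [14], which is the method studied here.

Heavy tails of the *iterates* of constant-step stochastic gradient descent are known from [9, 10]. Our use of rotation invariance follows [9]. In that setting a small enough step gives stability on Gaussian least squares. Here the *step size* has the heavy tail, and it depends on the whole past.

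That stochastic BB steps can be very large is therefore well known. To our knowledge, neither failure under all small learning rates on a consistent least squares problem nor an exact batch size criterion has been proved for such a method.

## 3. THE METHOD ON GAUSSIAN LEAST SQUARES

A sample is $\xi=(A,e)$, where $A\in\mathbb R^{b\times n}$ and $e\in\mathbb R^b$ have independent standard normal entries. For a label noise level $\sigma\ge0$, put

$$f(x)=\mathbb E\,\tfrac12\|Ax-\sigma e\|^2=\tfrac b2(\|x\|^2+\sigma^2),\qquad g(x,\xi)=A^T(Ax-\sigma e).\tag{3.1}$$

Translating the solution to $0$ loses no generality, and dividing the loss by $b$ would not change the iterates. Formula (1.3) becomes $\alpha_{k+1}=\|d_k\|^2/\|A_kd_k\|^2$.

Let $\mathcal F_k$ be generated by $\xi_1,\dots,\xi_{k-1}$, and let $\mathbb E_k$, $\mathbb P_k$ denote conditioning on $\mathcal F_k$. For $k\ge2$ the variables

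$$\eta_k=\mu_k\alpha_k,\qquad t_k=\frac{\eta_k}{1-\gamma},\qquad p_k=\frac{\gamma d_{k-1}}{1-\gamma},\qquad z_k=x_k-p_k$$

are $\mathcal F_k$-measurable. This standard change of variables, see [8], gives

$$z_{k+1}=z_k-t_kg_k,\qquad p_{k+1}=\gamma(p_k+t_kg_k).\tag{3.2}$$

**3.1. Splitting the step size.** Fix $k\ge2$. The singular value decomposition gives

$$A_k^TA_k=\sum_{i=1}^b\lambda_iu_iu_i^T,\qquad A_k^Te_k=\sum_{i=1}^b\sqrt{\lambda_i}\,\zeta_iu_i.$$

The eigenvalues $(\lambda_i)$, the uniformly distributed orthonormal frame $(u_i)$ and the standard normal vector $(\zeta_i)$ are independent of one another and of $\mathcal F_k$.

Put $v=\gamma d_{k-1}$ and $w(\lambda)=v+\eta_k\lambda x_k$. Let $v_\perp$ be the component of $v$ orthogonal to all $u_i$. Then

$$d_k=v_\perp+\sum_iq_iu_i,\qquad q_i=u_i^Tw(\lambda_i)-\eta_k\sigma\sqrt{\lambda_i}\,\zeta_i,$$

and therefore

$$\alpha_{k+1}=\alpha'+\alpha'',\qquad \alpha'=\frac{\sum q_i^2}{\sum\lambda_iq_i^2}\in\Big[\frac1{\lambda_{\max}},\frac1{\lambda_{\min}}\Big],\qquad \alpha''=\frac{\|v_\perp\|^2}{\sum\lambda_iq_i^2}.\tag{3.3}$$

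The term $\alpha''$ vanishes when $\gamma=0$. Momentum moves the iterate in directions in which the current batch has no curvature, and $\alpha''$ records this motion.

If $x_1\ne0$, then almost surely $x_k\ne0$ and $A_kd_k\ne0$ for all $k$, so the method is well defined. Indeed, $A_1g_1\ne0$ and $g_1$ is not parallel to $x_1$. For $k\ge2$, the coordinate $q_1$ and the coordinates of $d_k$ orthogonal to $x_k$ have conditional densities.

## 4. CONVERGENCE ANALYSIS

**4.1. Assumptions.** Throughout this section we assume the following.

(B1) The iterates are generated by (1.2)-(1.3) on problem (3.1), with independent samples, $\gamma\in(0,1)$ and $x_1\ne0$.

(B2) $n\ge2b+2$.

(B3) The sequence $\mu_k>0$ is deterministic and non-increasing, and $\mu_k\le1$ for all large $k$.

The letters $c,C$ denote positive constants that depend only on $n,b,\gamma$ and on any parameter shown as a subscript. In almost sure statements, $O(1)$ is bounded in $N$ by a finite random variable. Finitely many initial terms of a sum can thus be ignored.

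We use four published facts.

(F1) The Wishart eigenvalue density is proportional to $\prod_i\lambda_i^{(n-b-1)/2}e^{-\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|$, see [13, Section 3.2]. It is therefore at most $C\prod_i\lambda_i^{(n-b-1)/2}e^{-\lambda_i/3}$, and $\mathbb P(\lambda_{\min}<y)\le Cy^{(n-b+1)/2}$.

(F2) The projections $m_1,\dots,m_b\in\mathbb R^2$ of $u_1,\dots,u_b$ onto a fixed plane have joint density proportional to $\det(I-\sum m_im_i^T)^{(n-b-3)/2}$ on the set where this matrix is positive definite [7, Chapter 7]. By (B2) the density is bounded. It is bounded away from zero where $\sum\|m_i\|^2\le1/4$.

(F3) The class of even densities that are non-increasing on $(0,\infty)$ is closed under convolution [19].

(F4) Let $Z_k,U_k,W_k$ be non-negative and adapted, with $\mathbb E_kZ_{k+1}\le Z_k-U_k+W_k$. Almost surely on $\{\sum W_k<\infty\}$, the sequence $Z_k$ converges and $\sum U_k<\infty$ [17].

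The first lemma is a standard form of the conditional Borel-Cantelli lemma.

**Lemma 1.** *Fix $j\ge1$. Let $X_k\ge0$ be $\mathcal F_{k+j}$-measurable with $\mathbb E_ke^{X_k}<\infty$. Almost surely,*

$$\sum_{k\le N}\mathbb E_k[1-e^{-X_k}]-O(1)\le\sum_{k\le N}X_k\le\sum_{k\le N}\mathbb E_k[e^{X_k}-1]+O(1).$$

*Proof.* For either sign, $\exp(\pm X_k-\mathbb E_k[e^{\pm X_k}-1])$ has conditional mean at most one. The products of these variables along a residue class modulo $j$ form a positive supermartingale, so they are almost surely bounded. Take logarithms and add over the classes. □

**4.2. The tail of the step size.** The next two lemmas identify the exponent $b/2$.

**Lemma 2.** *For $k\ge3$, $0<\theta<b/2$ and $y>0$,*

$$\mathbb E_k\,\alpha_{k+1}^\theta\le C_\theta,\tag{4.1}$$

$$\mathbb P_{k-2}(\eta_{k+1}>y)\le C(\mu_k/y)^{b/2}(1+y)^{1/9}.\tag{4.2}$$

*Proof.* Let $T\ge1$. By (F1) and (B2), $\mathbb P_k(\alpha'>T/2)\le CT^{-b/2}$. Put

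$$\rho(\lambda)=\frac{\|v\|}{\|w(\lambda)\|},\qquad \ell=\frac{\|v\|}{\eta_k\|x_k\|}.$$

The triangle inequality gives $\rho(\lambda)\le|1-\lambda/\ell|^{-1}$.

If $\alpha''>T/2$, then $|q_i|\le\|v\|\sqrt{2/(T\lambda_i)}$ for every $i$. Apply (F2) to a plane containing $v$ and $x_k$. Given $\mathcal F_k$, $(\lambda_i)$ and $(\zeta_i)$, each of these inequalities confines $m_i$ to a strip in the unit disc. Their joint probability is at most

$$C\prod_i\min\Big\{1,\frac{\rho(\lambda_i)}{\sqrt{T\lambda_i}}\Big\}\le CT^{-b/2}\prod_i(1+\lambda_i^{-1/2})\min\{\rho(\lambda_i),T\}.$$

Suppose that $\Omega\ge1$ is $\mathcal F_k$-measurable and

$$\min\{\rho(\lambda),T\}\le(1+\lambda)\Omega\quad\text{for all }\lambda>0.\tag{4.3}$$

For $0<\delta<1$ this minimum is then at most $|1-\lambda/\ell|^{-1+\delta/b}((1+\lambda)\Omega)^{\delta/b}$. Splitting the following integral according to whether $|\lambda-\ell|\le\ell/2$, we get

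$$\int_0^\infty e^{-\lambda/4}|1-\lambda/\ell|^{-1+\delta/b}\,d\lambda\le8+C_\delta\,\ell e^{-\ell/8}\le C_\delta.$$

Integration against the density bound in (F1) now yields

$$\mathbb P_k(\alpha_{k+1}>T)\le C_\delta T^{-b/2}\Omega^\delta.\tag{4.4}$$

The choice $\Omega=T$, with $\delta<b/2-\theta$, proves (4.1).

For (4.2) we need a better $\Omega$. Choose an $\mathcal F_{k-1}$-measurable unit vector $\nu\perp x_{k-1}$ and put

$$J=\frac{\eta_{k-1}\|x_{k-1}\|}{|\nu^Td_{k-1}|},\qquad \Omega=2+\frac{4\alpha_k}{\gamma}\Big(T\mu_k+\frac J{\alpha_{k-1}}\Big).$$

We verify (4.3) in two cases.

If $\|x_k\|>2\|x_{k-1}\|$, then $\|d_{k-1}\|\ge\|x_k\|/2$, so $\ell\ge\gamma/(2\eta_k)$. For $\lambda\le\ell/2$ we have $\rho(\lambda)\le2$. For larger $\lambda$ we have $T\le2T\lambda/\ell\le\lambda\Omega$.

If $\|x_k\|\le2\|x_{k-1}\|$, we compare areas of parallelograms:

$$\|w(\lambda)\|\,\|x_k\|\ge\|w(\lambda)\wedge x_k\|=\gamma\|d_{k-1}\wedge x_{k-1}\|\ge\gamma\|x_{k-1}\|\,|\nu^Td_{k-1}|.$$

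Since $\mu_k\le\mu_{k-1}$, it follows that

$$\rho(\lambda)\le1+\frac{\lambda\eta_k\|x_k\|}{\|w(\lambda)\|}\le1+\frac{4\lambda\alpha_kJ}{\gamma\alpha_{k-1}}.$$

So (4.3) holds in both cases.

Given $\mathcal F_{k-1}$ and the residual $A_{k-1}x_{k-1}-\sigma e_{k-1}$, the variable $\nu^Td_{k-1}$ is normal. Its standard deviation is $\eta_{k-1}$ times the norm of the residual. Given $\mathcal F_{k-1}$, the residual has normal coordinates of variance at least $\|x_{k-1}\|^2$. Hence $\mathbb E_{k-1}J^{1/3}\le C$.

The proof of (4.1) applies from iteration 2 on, so $\mathbb E_{k-1}\alpha_k^{1/3}\le C$. Also $1/\alpha_{k-1}\le\|A_{k-2}\|^2$. Hölder's inequality now gives $\mathbb E_{k-2}\Omega^{1/9}\le C(1+T\mu_k)^{1/9}$.

Use (4.4) with $\delta=1/9$ and $T=y/\mu_k$, and recall that $\mu_{k+1}\le\mu_k$. This proves (4.2) for $y\ge\mu_k$. For $y<\mu_k$ it is trivial. □

The lower bound requires that the stored momentum is not negligible. Define

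$$G_k=\{\eta_k(\|x_k\|+\sigma)\le18\|d_{k-1}\|\}\in\mathcal F_k.$$

**Lemma 3.** *For $k\ge2$ and $T\ge1$,*

$$\mathbb P_k(\alpha''>T)\ge cT^{-b/2}\mathbf 1_{G_k}.\tag{4.5}$$

*Moreover, almost surely,*

$$\sum_{k\le N}\mu_{k+1}^{b/2}\mathbf 1_{G_k}\ge c\sum_{k\le N}\mu_k^{b/2}-O(1).\tag{4.6}$$

*Proof.* All $\lambda_i$ lie in $[1,2]$ with positive probability; condition on such values. On $G_k$, the ratio $q_i/\|v\|$ is a linear form in $(m_i,\zeta_i)\in\mathbb R^3$ of norm at most $C$. The conditions

$$\|(m_i,\zeta_i)\|\le\frac1{2\sqrt b},\qquad |q_i|\le\frac{\|v\|}{2\sqrt{bT}}$$

therefore define a set of volume at least $cT^{-1/2}$. By (F2), they hold for all $i$ with probability at least $cT^{-b/2}$. They imply $\|v_\perp\|^2\ge\frac34\|v\|^2$ and $\sum\lambda_iq_i^2\le\|v\|^2/(2T)$, which proves (4.5).

Now let $\mu_k\le1$. Given $\mathcal F_{k-1}$, the following event has probability at least $c$: all eigenvalues at iterations $k-1$ and $k$ lie in $[1,2]$, and at iteration $k$ we have $u_1^Tx_k\ge\|x_k\|/2$ and $\zeta_1\le-1/2$. The conditions at iteration $k$ give

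$$u_1^Tg_k\ge(\|x_k\|+\sigma)/2.\tag{4.7}$$

Suppose that this event occurs and $G_k$ fails, and put $\Delta=\eta_k(\|x_k\|+\sigma)$. Then $\|v\|<\Delta/18$, so $\|d_k\|\ge q_1\ge\Delta/4\ge\|v\|$. By (3.3), $\alpha_{k+1}\le2$. Since $\alpha_k\ge1/2$, we obtain $\eta_{k+1}\le\min\{4\eta_k,2\}$. Thus

$$\eta_{k+1}(\|x_{k+1}\|+\sigma)\le4\Delta+2\|d_k\|\le18\|d_k\|,$$

so $G_{k+1}$ holds. We have shown that $\mathbb P_{k-1}(G_k\cup G_{k+1})\ge c$. Lemma 1 with $X_k=\mu_{k+3}^{b/2}\mathbf 1_{G_{k+1}\cup G_{k+2}}$, together with the monotonicity of $\mu_k$, gives (4.6). □

**4.3. One sample per iteration.** In this subsection

$$b=1,\qquad\sigma=0,\qquad n>2+\frac1{1-\gamma^2}.\tag{4.8}$$

The last condition implies (B2). For $\gamma=0.9$ it reads $n\ge8$. We write $\lambda,u$ for $\lambda_1,u_1$, so that $g_k=\lambda uu^Tx_k$.

A heavy tail alone does not imply divergence. Moderate steps reduce the error and very long steps increase it, and both effects are of order $\sqrt{\mu_k}$. We must find the sign of their sum.

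Let $\hat z$ be a unit vector and $\Theta=1/\sin\angle(u,\hat z)$. Since $\Theta^{-2}$ has the Beta$(\frac{n-1}2,\frac12)$ distribution, $\mathbb E\Theta^2=(n-2)/(n-3)$. Condition (4.8) says that $\mathbb E(\gamma\Theta)^2<1$. By Jensen's inequality and continuity, all sufficiently small $r\in(0,1/15]$ satisfy

$$\varrho:=\gamma^{1/3}\,\mathbb E\Theta^{r+1/3}<1.\tag{4.9}$$

For such $r$ define

$$\varphi(\omega)=\max\{\|\omega\|^{-r},\tfrac12\},\qquad h_0(t)=1-\mathbb E\varphi(\hat z-tuu^T\hat z),\qquad h(t)=\mathbb Eh_0(t\lambda).$$

The functions $h_0$ and $h$ do not depend on $\hat z$.

Every point of the line $\hat z+\mathbb Ru$ has norm at least $1/\Theta$. Hence, for $\omega,\omega'$ on this line,

$$|\varphi(\omega)-\varphi(\omega')|\le\Theta^r\min\{1,\Theta\|\omega-\omega'\|\}\le\Theta^{r+1/3}\|\omega-\omega'\|^{1/3}.\tag{4.10}$$

The same bounds hold for $\|\cdot\|^{-r}$ in place of $\varphi$. It follows that $h_0$ and $h$ are bounded, Lipschitz and zero at $0$. In particular $|h(t)|\le Ct^{1/3}$. Also $h\le1/2$.

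**Lemma 4.** *One can fix $r=r(n,\gamma)$ satisfying (4.9) so that, whenever $k\ge2$ and $\mu_{k+1}\le1$,*

$$\mathbb E_kh(t_{k+1})\ge c\sqrt{\mu_{k+1}}\,\mathbf 1_{G_k}-C\mu_{k+1}.$$

*Proof.* With $\kappa=|u^T\hat z|\in(0,1)$ we have $\|\hat z-tuu^T\hat z\|^2=1+\kappa^2t(t-2)$. The sign we need comes from the identity

$$\int_0^\infty\ln\big(1-2\kappa^2y^{-2}+\kappa^2y^{-4}\big)\,dy=\pi\sqrt{2\kappa(1-\kappa)}>0.\tag{4.11}$$

To prove it, choose $a\in\mathbb C$ with $\operatorname{Re}a>0$, $|a|^2=\kappa$ and $\operatorname{Re}(a^2)=-\kappa^2$. The argument of the logarithm is $|1+a^2/y^2|^2$. Now use $\int_0^\infty\ln(1+a^2/y^2)\,dy=\pi a$ and $(\operatorname{Re}a)^2=(\kappa-\kappa^2)/2$. Integrals of this kind are classical in the minimum modulus theory of entire functions [4].

As $r\downarrow0$, the quotient $(1-\varphi(\omega))/r$ increases to $\ln\|\omega\|$. For $\omega=\hat z-y^{-2}uu^T\hat z$, its negative part vanishes when $y<y_0:=1/\sqrt2$, and is integrable in $(u,y)$ by (4.10). By monotone convergence and (4.11), we may fix $r$ so small that

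$$\int_0^\infty h_0(y^{-2})\,dy=I_+-I_->0,$$

where $I_\pm$ are the integrals of the positive and negative parts.

The integrand is non-negative for $y<y_0$ and non-positive for $y>y_0$. So if a random variable $Y>0$ has a non-increasing density $\psi$, then

$$\mathbb Eh_0^-(Y^{-2})\le\psi(y_0)I_-\le\frac{I_-}{I_+}\,\mathbb Eh_0^+(Y^{-2}).$$

Since $h_0$ is non-decreasing on $[2,\infty)$ and $h_0(3)>0$, we conclude that

$$\mathbb Eh_0(Y^{-2})\ge c\,\mathbb P(Y^{-2}\ge3).\tag{4.12}$$

We next show that $\alpha''$ has this form. Condition on $\mathcal F_k$ and $\lambda$. Write $u=\hat v\cos\vartheta+u'\sin\vartheta$, where $\hat v=v/\|v\|$ and $u'$ is uniform on the unit sphere of $v^\perp$, independent of $\vartheta\in(0,\pi)$. Then $\|v_\perp\|=\|v\|\sin\vartheta$, and

$$(\alpha'')^{-1/2}=\frac{\sqrt\lambda}{\|v\|}\,\big|\hat v^Tw(\lambda)\cot\vartheta+u'^Tw(\lambda)\big|.$$

The density of $\cot\vartheta$ is proportional to $(1+y^2)^{-n/2}$. The density of a coordinate of $u'$ is proportional to $(1-y^2)^{(n-4)/2}$ on $(-1,1)$. As $n\ge4$, both are even and non-increasing on $(0,\infty)$. Almost surely $w(\lambda)\ne0$, so (F3) shows that $(\alpha'')^{-1/2}$ has a non-increasing density.

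Let $\lambda'$ be an independent copy of $\lambda$. Apply (4.12), conditionally also on $\lambda'$, with $Y^{-2}=\mu_{k+1}\alpha''\lambda'/(1-\gamma)$. Together with (4.5) this gives

$$\mathbb E_kh\Big(\frac{\mu_{k+1}\alpha''}{1-\gamma}\Big)\ge c\,\mathbb P(\lambda'\ge3)\,\mathbb P_k(\alpha''>1/\mu_{k+1})\ge c\sqrt{\mu_{k+1}}\,\mathbf 1_{G_k}.$$

Finally, $h$ is Lipschitz and $\mathbb E\alpha'=\mathbb E\lambda^{-1}<\infty$. Including $\alpha'$ thus changes the left side by at most $C\mu_{k+1}$. □

The step $t_{k+1}$ and the point $z_{k+1}$ depend on the same sample, and the gradient is taken at $x_k$ rather than at $z_k$. The next lemma shows that both effects are of lower order. Almost surely all $z_k$ are non-zero, because $z_1=x_1$ and $\|z_{k+1}\|\ge\|z_k\|\sin\angle(u,z_k)$.

**Lemma 5.** *There are $\mathcal F_k$-measurable variables $H_k\ge1/2$ such that $V_k=H_k\|z_k\|^{-r}$ satisfies*

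$$\mathbb E_kV_{k+1}\le V_k\exp\big(-c\sqrt{\mu_{k+1}}\,\mathbf 1_{G_k}+C\mu_{k+1}^{2/3}\big)$$

*whenever $k\ge3$ and $\mu_{k+1}$ is below a positive constant depending only on $n$ and $\gamma$.*

*Proof.* Put

$$\tau_k=t_k^{1/3},\qquad\chi_k=(\|p_k\|/\|z_k\|)^{1/3},\qquad\varepsilon_k=\mu_k^{1/3}.$$

Fix $k$, take $\hat z=z_k/\|z_k\|$, and abbreviate

$$\varepsilon=\varepsilon_{k+1},\quad Q=\frac{\|z_k\|^r}{\|z_{k+1}\|^r},\quad B=\tau_k+\tau_k\chi_k,\quad D=\Theta^{r+1/3}(1+\lambda)^{1/3}.$$

By (3.2),

$$\frac{z_{k+1}}{\|z_k\|}=\hat z-t_k\lambda uu^T\hat z-t_k\lambda uu^T\frac{p_k}{\|z_k\|}\in\hat z+\mathbb Ru.$$

Hence $Q\le\Theta^r\le D$, and (4.10) gives

$$|Q-1|\le DB,\qquad Q\le\varphi(\hat z-t_k\lambda uu^T\hat z)+D\tau_k\chi_k.$$

The second equation in (3.2) gives $\chi_{k+1}^3\le\gamma\Theta\big(\chi_k^3+t_k\lambda(1+\chi_k^3)\big)$, so

$$Q\chi_{k+1}\le\gamma^{1/3}\Theta^{r+1/3}\chi_k+DB.$$

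Since $5(r+1/3)\le2$, we have $\mathbb E_kD^5\le C$. By Hölder's inequality and (4.1),

$$\mathbb E_k[\tau_{k+1}D]\le\big(\mathbb E_kt_{k+1}^{5/12}\big)^{4/5}\big(\mathbb E_kD^5\big)^{1/5}\le C\varepsilon.$$

Write $Q(1-h(t_{k+1}))=Q-h(t_{k+1})-(Q-1)h(t_{k+1})$ and recall that $|h(t_{k+1})|\le C\tau_{k+1}$. For $\varepsilon\le1$, the bounds above and Lemma 4 give, with a single constant $C_0$,

$$\begin{aligned}
\mathbb E_k[Q(1-h(t_{k+1}))]&\le1-h(t_k)+C_0(\tau_k\chi_k+\varepsilon B+\varepsilon^3)-c\varepsilon^{3/2}\mathbf 1_{G_k},\\
\mathbb E_k[Q\tau_{k+1}\chi_{k+1}]&\le C_0\varepsilon(\chi_k+B),\\
\mathbb E_k[Q\chi_{k+1}]&\le\varrho\chi_k+C_0B,\\
\mathbb E_k[Q\tau_{k+1}]&\le C_0\varepsilon.
\end{aligned}$$

Choose successively

$$K_1=C_0+2,\qquad K_2=\frac{C_0K_1+1}{1-\varrho},\qquad K_3=C_0(1+K_1+K_2)+1,$$

and define

$$H_k=1-h(t_k)+K_1\tau_k\chi_k+\varepsilon_k(K_2\chi_k+K_3\tau_k),\qquad R_k=\tau_k\chi_k+\varepsilon_k(\chi_k+\tau_k).$$

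Add the four inequalities with weights $1,K_1,\varepsilon K_2,\varepsilon K_3$. The coefficients of $\chi_k$ and $\tau_k$ are $\varepsilon(K_2-1)$ and $\varepsilon(K_3-1)$. If $\varepsilon K_3\le1$, the coefficient of $\tau_k\chi_k$ is at most $K_1-1$. As $\varepsilon\le\varepsilon_k$, we obtain

$$\mathbb E_k[QH_{k+1}]\le H_k-R_k-c\varepsilon^{3/2}\mathbf 1_{G_k}+C\varepsilon^2.$$

Since $1/2\le H_k\le C(1+R_k)$, the right side is at most $H_k(1-c\varepsilon^{3/2}\mathbf 1_{G_k}+C\varepsilon^2)$, with new constants. Multiplying by $\|z_k\|^{-r}$ finishes the proof. □

We can now prove the first main result.

**Theorem 1.** *Assume (B1), (B3) and (4.8). There are $\bar\mu,c,C>0$, depending only on $n$ and $\gamma$, such that if $\lim\mu_k<\bar\mu$, then almost surely*

$$c\sum_{k\le N}\sqrt{\mu_k}-O(1)\le\ln\big(\|x_N\|+\|x_{N+1}\|\big)\le C\sum_{k\le N}\sqrt{\mu_k}+O(1).\tag{4.13}$$

*In particular, the probability that $x_k$ converges to the solution is zero. If $\mu_k=\mu_1/\sqrt k$ with any $\mu_1>0$, then almost surely $\|x_N\|=\exp(\Theta(N^{3/4}))$.*

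*Proof.* From some deterministic index on, Lemma 5 shows that

$$V_{N+1}\exp\sum_{k\le N}\big(c\sqrt{\mu_{k+1}}\,\mathbf 1_{G_k}-C\mu_{k+1}^{2/3}\big)$$

satisfies (F4) with $U=W=0$. It is therefore almost surely bounded. With $H_{N+1}\ge1/2$ and (4.6), this gives

$$r\ln\|z_{N+1}\|\ge\sum_{k\le N}\sqrt{\mu_k}\,\big(c-C\mu_k^{1/6}\big)-O(1).$$

Choose $\bar\mu$ within the range of Lemma 5 and so that $C\bar\mu^{1/6}\le c/2$. Since $(1-\gamma)z_{N+1}=x_{N+1}-\gamma x_N$, the lower bound follows.

For the upper bound let $M_k=\|z_k\|+\|p_k\|\ge\|x_k\|$. By (3.2), $M_{k+1}\le(1+2t_k\|A_k\|^2)M_k$. Put $X_k=\frac14\ln(1+2t_{k+3}\|A_{k+3}\|^2)$. Integrating (4.2), and using $\frac14+\frac19<\frac12$, we get

$$\mathbb E_k[e^{X_k}-1]\le C\,\mathbb E_k\min\{\eta_{k+3},\eta_{k+3}^{1/4}\}\le C\sqrt{\mu_k}.$$

Lemma 1 completes the proof of (4.13).

Finally let $\mu_k=\mu_1/\sqrt k$, so that the sums in (4.13) are of order $N^{3/4}$. Given $\mathcal F_k$, the number $x_k^Tx_{k+1}/\|x_k\|^2$ is a constant minus $\eta_k$ times the square of a standard normal variable. Hence

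$$\mathbb P_k\big(\|x_{k+1}\|\le k^{-3}\eta_k\|x_k\|\big)\le Ck^{-3/2}.$$

Also, almost surely $\eta_k\ge\mu_k/\|A_{k-1}\|^2\ge k^{-3}$ for large $k$. By the Borel-Cantelli lemma, $\|x_{k+1}\|\ge k^{-6}\|x_k\|$ for large $k$. So $\ln\|x_{N+1}\|$ differs from the middle term of (4.13) by $O(\ln N)$. □

**4.4. The critical batch size.** We return to general $b$ and $\sigma$. The next lemma applies a familiar principle of stochastic approximation: higher moments of the noise allow more slowly decreasing steps, see [3]. It does not use formula (1.3), and it also holds for $\gamma=0$.

**Lemma 6.** *Consider (1.2) on problem (3.1), with any positive steps $\eta_k$ that are $\mathcal F_k$-measurable for $k\ge2$. Suppose that, for some integer $j\ge1$, almost surely $\sum\eta_k=\infty$ and $\sum\eta_k^{j+1}<\infty$. Then $x_k\to0$ almost surely.*

*Proof.* Let $S_k=(z_k,p_k)$. Since $\mathbb E_kg_k=b(z_k+p_k)$, equation (3.2) shows that $\bar S=\mathbb E_kS_{k+1}$ satisfies

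$$\|\bar S\|^2\le(1-2bt_k)\|z_k\|^2+\gamma^2\|p_k\|^2+Ct_k\|p_k\|\|S_k\|+Ct_k^2\|S_k\|^2.$$

For small $t_k$ this is at most $(1-t_k)\|S_k\|^2$. The deviation $Y=S_{k+1}-\bar S$ is conditionally centered, and $\mathbb E_k\|Y\|^i\le C_it_k^i(\|S_k\|+\sigma)^i$ for every $i\ge1$. Taylor's formula gives

$$\|\bar S+Y\|^{2j}\le\|\bar S\|^{2j}+2j\|\bar S\|^{2j-2}\bar S^TY+C_j\big(\|\bar S\|^{2j-2}\|Y\|^2+\|Y\|^{2j}\big).$$

Put $Z_k=\|S_k\|^{2j}$. There is a constant $t_*>0$ such that, when $t_k\le t_*$,

$$\begin{aligned}
\mathbb E_kZ_{k+1}&\le(1-t_k+C_jt_k^2)Z_k+C_jt_k^2\sigma^2Z_k^{1-1/j}+C_j(t_k\sigma)^{2j}\\
&\le(1-t_k/2)Z_k+C_j\sigma^{2j}t_k^{j+1}.
\end{aligned}$$

The last step is Young's inequality.

Apply (F4) with $U_k=t_kZ_k/2$. Take $W_k=C_j\sigma^{2j}t_k^{j+1}$ when $t_k\le t_*$, and $W_k=\mathbb E_kZ_{k+1}+U_k$ for the finitely many other $k$. Then $Z_k$ converges and $\sum t_kZ_k<\infty$. Since $\sum t_k=\infty$, the limit is zero. □

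**Theorem 2.** *Assume (B1)–(B3) and $\sigma>0$.*

*(a) If $\sum\mu_k^{b/2}=\infty$, then $\limsup\|x_k\|=\infty$ almost surely.*

*(b) If $\sum\mu_k^{b/2}<\infty$ and $\sum\mu_k=\infty$, then $x_k\to0$ almost surely.*

*In particular, for $b\le2$ no non-summable schedule gives convergence. For $\mu_k=\mu_1/\sqrt k$ with any $\mu_1>0$, the method converges almost surely if and only if $b\ge5$.*

*Proof.* (a) Fix $L\ge1$. By the argument for (4.7), $\mathbb P_{k+1}(\|g_{k+1}\|\ge\sigma/2)\ge c$. With (4.5), this gives for large $k$

$$\mathbb P_k\big(\eta_{k+1}\|g_{k+1}\|\ge L\sigma/2\big)\ge c(\mu_{k+1}/L)^{b/2}\mathbf 1_{G_k}.$$

By (4.6) and Lemma 1, this event almost surely occurs for infinitely many $k$. Since $\eta_{k+1}g_{k+1}=d_{k+1}-\gamma d_k$, each occurrence forces one of $x_k,x_{k+1},x_{k+2}$ to have norm at least $L\sigma/8$. Let $L$ run through the positive integers.

(b) Integrating (4.2) gives $\mathbb E\min\{\eta_{k+1},1\}^{b+1}\le C\mu_k^{b/2}$. Hence $\sum\eta_k^{b+1}<\infty$ almost surely. On the other hand,

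$$\eta_{k+1}\ge\tfrac12\mu_{k+1}\mathbf 1\{\|A_k\|^2\le2\},$$

so $\sum\eta_k=\infty$ almost surely by Lemma 1. Lemma 6 applies with $j=b$. □

## 5. COMPARISONS

We first confirm that the obstruction comes from combining momentum with the long step.

**Proposition 1.** *Assume (B1)–(B3) and $\sigma\ge0$, but either set $\gamma=0$ or replace the step in (1.3) by $s_k^Ty_k/y_k^Ty_k$. If $\sum\mu_k=\infty$ and $\sum\mu_k^{(n-b+1)/2}<\infty$, then $x_k\to0$ almost surely. This covers $\mu_k=\mu_1/\sqrt k$ whenever $n\ge5$.*

*Proof.* In the first case $\alpha_{k+1}=\alpha'$. In the second, $\alpha_{k+1}=\sum\lambda_iq_i^2/\sum\lambda_i^2q_i^2$. Both lie in $[1/\lambda_{\max},1/\lambda_{\min}]$. By (F1), $\mathbb E\min\{\eta_{k+1},1\}^n\le C\mu_k^{(n-b+1)/2}$. Now argue as in Theorem 2(b), with $j=n-1$. For the last claim, (B2) and $n\ge5$ imply $n-b+1\ge5$. □

The short step is scale invariant too, as noted in [14]. On these problems it restores convergence without clipping.

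The noise in (3.1) grows with $\|x\|$, so it is not uniformly sub-Gaussian. The following elementary example satisfies all of the assumptions (A1)–(A4) of [14]: smoothness, strong convexity, unbiasedness and sub-Gaussian noise.

**Proposition 2.** *For $f(x)=x^2/2$ on $\mathbb R$ there is an unbiased gradient estimate, strictly increasing in $x$ and with error at most $6$, with the following property. For every $x_1$, $\gamma\in(0,1)$ and $\mu_k=\mu_1/\sqrt k$, the method (1.2)-(1.3) almost surely satisfies*

$$\liminf_{N\to\infty}\;N^{1/4}\cdot\frac1N\sum_{k=1}^N|f'(x_k)|^2>0.$$

*Thus (1.4) fails without additivity.*

*Proof.* Let $\psi$ be smooth, with $\psi(x)=x$ on $[-1,1]$, $|\psi|\le2$ and $0\le\psi'\le1$. Let $U$ be uniform on $(0,1)$, and let $e$ be independent and uniform on $[-2,-1]\cup[1,2]$. Then

$$g(x,(U,e))=x+(3U^2-1)\psi(x)+e$$

is unbiased and strictly increasing in $x$, and its error is at most $6$.

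Suppose that $|x_{k-1}|,|x_k|,|x_{k+1}|\le1/6$. Then $\alpha_k=1/(3U_{k-1}^2)$, $|g_k|\ge1/2$, and $\eta_k|g_k|\le|d_k|+|d_{k-1}|\le2/3$. Hence $U_{k-1}\ge\sqrt{\mu_k}/2$.

Each of the independent events $\{U_{k-1}<\sqrt{\mu_k}/2\}$ therefore forces $x_{k-1}^2+x_k^2+x_{k+1}^2>1/36$. By Lemma 1, the number of these events up to time $N$ is almost surely of order $N^{3/4}$. □

## 6. CONCLUSIONS

The guarantee of [14] does not extend to sampling noise by making the learning rate smaller. On Gaussian least squares with $n\ge2b+2$, momentum gives the unclipped long BB step a tail of index $b/2$. With noisy labels and non-summable learning rates satisfying (B3), this makes $\sum\mu_k^{b/2}<\infty$ the exact condition for convergence. With one sample, exact labels and $n>2+1/(1-\gamma^2)$, every vanishing or sufficiently small schedule fails, at the rate (4.13). We have not determined whether this last restriction on the dimension is necessary.
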